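# Metropolis Algorithms Beyond 0.234: A Short Proof by Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Bédard describes the random walk Metropolis algorithm on high-dimensional product targets in which finitely many components live on a much smaller scale than the rest. Those components have a discrete-time Metropolis-Hastings limit, and every other component has a Langevin limit with a modified speed. We give a short, self-contained proof. Each limit is built on the same probability space as the algorithm and compared with it path by path, so that no generator, tightness criterion or central limit theorem is needed. We also prove that the conditions of the theorem are necessary, and we correct one point of its wording: when several components share the smallest scale, their joint limit is Markov but its marginals need not be.

## 1 Introduction

This paper concerns the weak convergence results on which the tuning of random walk Metropolis (RWM) algorithms is based. Roberts, Gelman and Gilks (1997) obtained a Langevin limit for targets with *iid* components, and deduced the optimal acceptance rate 0.234 (see [10]). Bédard then let the scale of each component depend on the dimension. The value 0.234 survives when no component dominates (see [1]). When a few components do, the limit changes, and so does the optimal rate. This is Theorem 1 of [2], the result that we prove here. Our references to [2] are to the preprint dated April 3, 2006.

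The argument in [2] compares generators. It combines four lemmas of that paper, seven results of [1] and five results on weak convergence from the book of Ethier and Kurtz. Moreover, its generator is averaged over all components except the one under study, and so only describes the law of two consecutive states. The dominant components affect the acceptance probability even in the limit, and a statement about whole paths requires averaging them over time. Our proof includes this step.

We know of no other proof of the theorem, but several methods have been developed for neighbouring models. For *iid* targets, Durmus et al. [7] use tightness and a martingale problem, while Zanella, Bédard and Kendall [12] use Mosco convergence of Dirichlet forms. Dobson, Sanz-Serna and Zygalakis [5] give a simple derivation of limiting acceptance rates and squared jumps when no component dominates. The closest model is that of Beskos et al. [3], who average generators over fast components, in fixed dimension and for a smooth acceptance function. The closest method is that of Mattingly, Pillai and Stuart [8], who combine drift and variance estimates, a martingale central limit theorem and the continuity of the Itô map.

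Our proof rests on one auxiliary accept/reject decision, in which the non-dominant components are replaced by a single Gaussian variable. This decision rarely differs from the true one, which gives the discrete-time limit at once. It also ignores the proposal made for the diffusive component under study, so the increments that it accepts are exactly those of a Brownian motion. The drift comes from an exact identity involving the accepted downhill moves. It then only remains to count moves.

Several ingredients are borrowed. The limiting acceptance rule is that of the penalty method of Ceperley and Dewing [4], and Nicholls, Fox and Watt [9] couple that method with an approximate chain until their decisions differ. Gaussian integration by parts is applied to a Metropolis drift by Sherlock, Thiery and Golightly [11]. Our Brownian motion comes from Doob's optional skipping [6]. Averaging over blocks of steps appears in [3], and our final use of Gronwall's inequality is the continuity argument of [8]. The expansion in Lemma 4 goes back to [10], and the symmetry behind (5) is used in [2].

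Sections 2 and 3 set up the target, the algorithm and the limits. The theorem is stated in Section 4, and Section 5 gives a normal example that bears on its wording. The proof occupies Section 6 and relies on three lemmas, established in Sections 7 and 8. Section 9 contains some closing remarks.

## 2 The Target Distribution

As in [2], the target density is

$$\pi\left(d,\mathbf x^{(d)}\right)=\prod_{j=1}^d\theta_j(d)\,f\left(\theta_j(d)x_j\right).\tag{1}$$

The first $n\ge1$ scaling terms are $\theta_j^{-2}(d)=K_j/d^{\lambda_j}$, with $\lambda_1\ge\dots\ge\lambda_n$. The other indices are split into $m$ groups, and $\theta_j^{-2}(d)=K_{n+i}/d^{\gamma_i}$ throughout the $i$-th group. All the constants $K_j$ are positive. The group sizes $c_i(d)$ tend to infinity polynomially; we only need that $c_i(d)\to\infty$ and that $c_i(d)d^{\gamma_i-\lambda_1}$ has a limit in $[0,\infty]$.

Let $b=\max\{j\le n:\lambda_j=\lambda_1\}$. We call the first $b$ components *fast* and the others *slow*. The component under study has index $i^*$ and is normalized, as in [2], by $\theta_{i^*}(d)=1$.

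The density $f$ is positive and $C^2$, the function $g=(\log f)'$ is Lipschitz with constant $L$, and $\mathrm E[g(X)^4]<\infty$ for $X\sim f$. The moment condition on $f''/f$ in [2] will not be used. We put $I=\mathrm E[g(X)^2]\in(0,\infty)$ and

$$E_R=I\lim_{d\to\infty}\sum_{i=1}^m\frac{c_i(d)\,d^{\gamma_i}}{K_{n+i}\,d^{\lambda_1}}\in[0,\infty].\tag{2}$$

## 3 Algorithm and Limiting Processes

Fix $\ell>0$ and write

$$N=d^{\lambda_1},\qquad \sigma^2=\ell^2/N,\qquad \tau^2=\ell^2E_R .$$

The RWM chain $\mathbf X^{(d)}(k)$ starts from $\pi$ and has Gaussian proposals with variance $\sigma^2$ in each direction. We work with the standardized components $x_{k,j}=\theta_j(d)X_j^{(d)}(k)$, whose step sizes are $s_j=\sigma\theta_j(d)$. Let the $\zeta_{k,j}$ be standard normal and the $U_k$ uniform on $(0,1)$, all independent of each other and of $x_0$. The algorithm is

$$x_{k,j}=x_{k-1,j}+s_j\zeta_{k,j}A_k,\qquad A_k=\mathbf 1\{\log U_k\le W_k\},\tag{3}$$

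where

$$W_k=\sum_{j=1}^d\varepsilon_{k,j},\qquad \varepsilon_{k,j}=\log\frac{f(x_{k-1,j}+s_j\zeta_{k,j})}{f(x_{k-1,j})}.$$

The sequence $(x_{k-1},\zeta_k,U_k)$ is stationary, and at each time the components of $x_k$ are *iid* with density $f$. Let $\mathcal F_k$ be generated by $x_0$ and the $\zeta_r,U_r$ with $r\le k$. We abbreviate $x_k^*=x_{k,i^*}$ and $\zeta_k^*=\zeta_{k,i^*}$. The process of interest is

$$Z^{(d)}(t)=X^{(d)}_{i^*}([Nt])=x^*_{[Nt]} .$$

We now describe the possible limits. For $0\le\kappa<\infty$ and $G$ standard normal, let $\psi_\kappa(u)=\mathrm E[1\wedge e^{u+\kappa G-\kappa^2/2}]$, and let $\psi_\infty=0$. When $0<\kappa<\infty$, splitting according to the sign of the exponent gives

$$\psi_\kappa(u)=\Phi\left(\frac{u-\kappa^2/2}{\kappa}\right)+e^u\,\Phi\left(\frac{-u-\kappa^2/2}{\kappa}\right),\tag{4}$$

where $\Phi$ is the standard normal *cdf*. The second term comes from negative exponents, which we call *downhill* moves.

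For $j\le b$, the step size $s_j=\ell/\sqrt{K_j}$ does not depend on $d$. The *penalty chain with parameter $\kappa$* lives on $\mathbf R^b$ and starts from $f^{\otimes b}$. From $x$ it proposes independent $y_j\sim N(x_j,s_j^2)$, and it accepts with probability $\psi_\kappa(S)$, where

$$S=S(x,y)=\sum_{j=1}^b\log\frac{f(y_j)}{f(x_j)} .$$

Since $\psi_\kappa(u)=e^u\psi_\kappa(-u)$, this Metropolis-Hastings chain satisfies detailed balance and is stationary. Its acceptance rate is $a_\kappa=\mathrm E[\psi_\kappa(S)]$, with $x\sim f^{\otimes b}$ and $y$ drawn from the proposal.

Two facts about $a_\kappa$ will be needed for $0<\kappa<\infty$. First, exchanging $x$ and $y$ shows that $\mathrm E[e^S\varphi(-S)]=\mathrm E[\varphi(S)]$ for measurable $\varphi\ge0$. The two terms of (4) therefore have the same mean at $u=S$. Accepted downhill moves thus have probability $a_\kappa/2$, and

$$a_\kappa=2\,\mathrm E\left[\Phi\left(\frac{S-\kappa^2/2}{\kappa}\right)\right].\tag{5}$$

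Second, $e^{u+\kappa G-\kappa^2/2}$ has mean $e^u$ and falls on each side of 1 with positive probability. Hence $0<\psi_\kappa(u)<1\wedge e^u$, and

$$a_\infty<a_\kappa<a_0 .\tag{6}$$

Finally, define $Z_\kappa$ as follows. If $i^*\le b$, then $Z_\kappa(t)$ is the $i^*$-th component of the penalty chain at time $[t]$. If $i^*>b$, then $Z_\kappa$ is the Langevin diffusion

$$dZ(t)=\upsilon^{1/2}\,dB(t)+\tfrac12\,\upsilon\, g(Z(t))\,dt,\qquad Z(0)\sim f,\qquad \upsilon=\ell^2a_\kappa .\tag{7}$$

## 4 Scaling Results

The symbol $\Rightarrow$ stands for weak convergence in the Skorokhod topology.

**Theorem 1** (Bédard [2])**.** *Suppose that*

$$\lim_{d\to\infty}\frac{\theta_1^2(d)}{\sum_{j=1}^d\theta_j^2(d)}>0\tag{8}$$

*and that*

$$\lim_{d\to\infty}\frac{c_i(d)\,d^{\gamma_i}}{d^{\lambda_1}}>0\quad\text{for some } i\le m.\tag{9}$$

*Then $0<\tau<\infty$ and $Z^{(d)}\Rightarrow Z_\tau$.*

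*For $i^*\le b$, the limit proposes $y_{i^*}\sim N(x_{i^*},\ell^2)$ at each integer time. Given $(x_{i^*},y_{i^*})$, it accepts with probability*

$$\alpha(\ell^2,x_{i^*},y_{i^*})=\mathrm E\left[\left.\Phi\left(\frac{S-\ell^2E_R/2}{\sqrt{\ell^2E_R}}\right)+e^S\,\Phi\left(\frac{-S-\ell^2E_R/2}{\sqrt{\ell^2E_R}}\right)\,\right|\,x_{i^*},y_{i^*}\right].\tag{10}$$

*For $i^*>b$, the limit is the Langevin diffusion with speed*

$$\upsilon(\ell)=2\ell^2\,\mathrm E\left[\Phi\left(\frac{S-\ell^2E_R/2}{\sqrt{\ell^2E_R}}\right)\right].\tag{11}$$

*Conversely, if (8) or (9) fails, then there is no $\kappa\in(0,\infty)$ for which $Z^{(d)}\Rightarrow Z_\kappa$.*

**Corollary 2.** *Under (8) and (9), the acceptance rate of the algorithm converges to $\upsilon(\ell)/\ell^2$.*

Two comments relate this statement to the one in [2]. First, if (8) or (9) fails, then $E_R\in\{0,\infty\}$ and formulas (10) and (11) are undefined. We give the "only if" its content by excluding every positive finite constant in place of $E_R$.

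Second, the limit for $i^*\le b$ is described in [2] as a one-dimensional Metropolis-Hastings algorithm with rule (10). For $b=1$, this is exactly what Theorem 1 says. For $b\ge2$, the limit is one component of a Metropolis-Hastings algorithm and each of its transitions obeys (10). It cannot also be claimed to be a Markov chain by itself, as we show next.

## 5 Normal Case

The following example plays no part in the proof of Theorem 1.

**Proposition 3.** *Let $f$ be the standard normal density, let the scaling terms be $(1,1,d,\dots,d)$, and take $\ell=2$ and $i^*=1$. Then (8) and (9) hold, but $Z_\tau(0),Z_\tau(1),\dots$ is not a Markov chain.*

*Proof.* Here $b=2$, $E_R=1$ and $\tau=2$, and both conditions are immediate. Let $q(x_1,x_2)$ be the rejection probability of the penalty chain at $(x_1,x_2)$. It is a continuous and symmetric function.

The event $Z_\tau(0)=Z_\tau(1)=Z_\tau(2)$ has probability $\mathrm E[q^2]$. Under the Markov property, it would have probability $\mathrm E[(\mathrm E[q\mid x_1])^2]$. Equality forces $q$ to be almost surely a function of $x_1$ alone, and by symmetry of $x_2$ alone. Then $q$ is constant.

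However, $S=-2x\cdot\zeta-2|\zeta|^2$ with $\zeta$ standard normal in $\mathbf R^2$. The acceptance probability at the origin is therefore at most $\psi_2(0)=2\Phi(-1)<1/2$, while at $(x_1,0)$ it tends to $\mathrm P(\zeta_1<0)=1/2$ as $x_1\to\infty$. □

## 6 Proof of the Theorem

### 6.1 The Auxiliary Decision

Since $d^{-\lambda_1}\sum_j\theta_j^2(d)\to\sum_{j\le b}K_j^{-1}+E_R/I$, Condition (8) says that $\tau<\infty$. Condition (9) says that $\tau>0$. When $\tau<\infty$,

$$I\sum_{j>b}s_j^2\to\tau^2\qquad\text{and}\qquad\max_{j>b}s_j\to0 .\tag{12}$$

The second limit holds because $\lambda_j<\lambda_1$ for $b<j\le n$, and because each group shares a bounded total among $c_i(d)\to\infty$ equal terms. In particular, if $\tau<\infty$ and $i^*>b$, then $\sigma=s_{i^*}\to0$ and $N\to\infty$.

Let $J=\{b+1,\dots,d\}\setminus\{i^*\}$, and put

$$V_k=\sum_{j\in J}s_j^2\,g(x_{k-1,j})^2,\qquad G_k=V_k^{-1/2}\sum_{j\in J}s_j\,g(x_{k-1,j})\,\zeta_{k,j},$$

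with $G_k=\zeta_{k,\min J}$ if $V_k=0$. Given $\mathcal F_{k-1}$, this is the projection of a standard normal vector on a unit vector. So $G_k$ is exactly standard normal, and is independent of $\mathcal F_{k-1}$, $U_k$ and $(\zeta_{k,j})_{j\notin J}$ jointly. The auxiliary decision is

$$\widehat A_k=\mathbf 1\{\log U_k\le\widehat W_k\},\qquad \widehat W_k=\sum_{j\le b}\varepsilon_{k,j}+\tau G_k-\tau^2/2,\tag{13}$$

where $\tau G_k-\tau^2/2$ is read as $-\infty$ if $\tau=\infty$.

By stationarity, $p_d=\mathrm P(A_k\ne\widehat A_k)$ does not depend on $k$. We have $p_d\to0$, by Lemma 4 if $\tau<\infty$ and by Proposition 7 if $\tau=\infty$. The latter case only matters for the converse.

### 6.2 Fast Components

Whatever the values of $i^*$ and $\tau$, define a chain $\xi$ on $\mathbf R^b$ by $\xi_0=(x_{0,j})_{j\le b}$ and the following rule. At step $k$, it proposes $y_j=\xi_{k-1,j}+s_j\zeta_{k,j}$ and accepts if

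$$\log U_k\le W_k^\xi:=S(\xi_{k-1},y)+\tau G_k-\tau^2/2 .$$

This is the penalty chain with parameter $\tau$. As long as $\xi$ agrees with the fast components of the algorithm, we have $W_k^\xi=\widehat W_k$. The first disagreement thus requires $A_k\ne\widehat A_k$, so

$$\mathrm P\left(\xi_k=(x_{k,j})_{j\le b}\ \text{ and }\ W_k^\xi=\widehat W_k\ \text{ for } k=1,\dots,M\right)\ge1-Mp_d .\tag{14}$$

If $i^*\le b$, then $\theta_{i^*}=1$ forces $N=1$ and $s_{i^*}=\ell$. By (14), $Z^{(d)}$ coincides with a copy of $Z_\tau$ on any bounded time interval with probability tending to 1. Hence $Z^{(d)}\Rightarrow Z_\tau$. Formula (10) is (4), averaged over the other components of the stationary chain $\xi$.

Corollary 2 follows from (5), since $\mathrm E[\widehat A_1]=a_\tau$ and $|\mathrm E[A_1]-\mathrm E[\widehat A_1]|\le p_d$.

### 6.3 Slow Components

Let $i^*>b$, and define

$$C_r=\sigma^2\sum_{k=1}^r\widehat A_k,\qquad D_k=\mathbf 1\{\log U_k\le W_k<0\}.$$

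Thus $C_r$ counts the auxiliary acceptances, and $D_k$ marks an accepted downhill move.

Assume $0<\tau<\infty$, fix $T>0$, and let $\upsilon=\ell^2a_\tau$, which equals (11) by (5). Lemma 5 provides a standard Brownian motion $B$, independent of $x_0$, such that

$$Z^{(d)}(t)=x_0^*+B(C_{[Nt]})+\sigma^2\sum_{k=1}^{[Nt]}g(x_k^*)D_k+o_{\mathrm P}(1),$$

uniformly on $[0,T]$. Lemma 6 replaces $C_{[Nt]}$ by $\upsilon t$ and the sum by an integral. As $B$ is uniformly continuous on $[0,\ell^2T]$, we obtain

$$Z^{(d)}(t)=x_0^*+B(\upsilon t)+\frac\upsilon2\int_0^tg(Z^{(d)}(u))\,du+e_d(t),\tag{15}$$

where $\sup_{t\le T}|e_d(t)|\to0$ in probability.

Since $g$ is Lipschitz, equation (15) without $e_d$ has a unique solution $Z$. This process has the law of $Z_\tau$ for every $d$. Gronwall's inequality gives

$$\sup_{t\le T}|Z^{(d)}(t)-Z(t)|\le e^{\upsilon LT/2}\sup_{t\le T}|e_d(t)|\to0\quad\text{in probability}.$$

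As $T$ is arbitrary, $Z^{(d)}\Rightarrow Z_\tau$.

### 6.4 Necessity of the Conditions

Suppose that $\tau\in\{0,\infty\}$ and that $Z^{(d)}\Rightarrow Z_\kappa$ with $0<\kappa<\infty$. By (6), $a_\kappa\ne a_\tau$. We reach a contradiction in each of three cases.

If $i^*\le b$, Section 6.2 shows that $Z^{(d)}\Rightarrow Z_\tau$ as well. The two limits have the same probability of jumping at time 1, so $a_\kappa=a_\tau$.

If $i^*>b$ and $\lambda_1\le0$, then $\tau=\infty$ by (12). The process $Z^{(d)}$ is then constant on $[0,T]$ with probability at least $1-Tp_d$. Its limit has constant paths, unlike $Z_\kappa$.

If $i^*>b$ and $\lambda_1>0$, Lemma 5 applies. We have $C_{[Nt]}\to\ell^2a_\tau t$ in probability, by (18) if $\tau=0$ and trivially if $\tau=\infty$. The sum $\sigma^2\sum_{k\le Nt}g(x_k^*)D_k$ has mean absolute value at most $\ell^2t\sqrt I$. Letting $d\to\infty$ in (16), and using that the cosine is 1-Lipschitz, we get

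$$\left|\mathrm E\left[\cos\frac{Z_\kappa(t)-Z_\kappa(0)}{\sqrt t}\right]-e^{-\ell^2a_\tau/2}\right|\le\ell^2\sqrt{It}.$$

By (7), the expectation tends to $e^{-\ell^2a_\kappa/2}$ as $t\downarrow0$. Again $a_\kappa=a_\tau$. □

## 7 Approximate Acceptance Ratio

The first lemma shows that the auxiliary decision is usually the true one.

**Lemma 4.** *If $\tau<\infty$, then $p_d\le\delta_d:=\mathrm E|W_k-\widehat W_k|\to0$.*

*Proof.* The inequality holds because $U_k$ is independent of $(W_k,\widehat W_k)$ and $w\mapsto1\wedge e^w$ is 1-Lipschitz. We now drop the time index. Taylor's formula gives

$$\varepsilon_j=s_j\,g(x_j)\zeta_j+s_j^2Q_j,\qquad Q_j=\zeta_j^2\int_0^1(1-u)\,g'(x_j+us_j\zeta_j)\,du ,$$

where the $Q_j$ are independent and $|Q_j|\le L\zeta_j^2/2$. Therefore

$$W-\widehat W=\left(\sqrt V-\tau\right)G+\Big(\sum_{j\in J}s_j^2Q_j+\frac{\tau^2}2\Big)+\varepsilon_{i^*}\mathbf 1\{i^*>b\}.$$

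Both $f'=gf$ and $f''=(g'+g^2)f$ are integrable, so $\int f''=0$, that is, $\mathrm E[g'(X)]=-I$. As $g'$ is bounded and continuous, dominated convergence and (12) give $\mathrm E[Q_j]\to-I/2$ uniformly in $j\in J$.

By (12), the means of $V$ and $\sum_Js_j^2Q_j$ thus tend to $\tau^2$ and $-\tau^2/2$. Their variances are $O(\sum_Js_j^4)$, which tends to 0. Since $(\sqrt V-\tau)^2\le|V-\tau^2|$, the first two terms of $W-\widehat W$ tend to 0 in mean. The third is present only if $i^*>b$, and then $\mathrm E|\varepsilon_{i^*}|\le\sigma\sqrt I+L\sigma^2/2\to0$. □

## 8 Volatility and Drift

Throughout this section, $i^*>b$ and $T>0$ is fixed. We write $\|\cdot\|_2$ for the $\mathcal L^2$ norm of a random variable.

### 8.1 Decomposition of the Path

**Lemma 5.** *Suppose that $N\to\infty$. The algorithm can be constructed together with a standard Brownian motion $B$, independent of $x_0$, so that*

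$$x_r^*=x_0^*+B(C_r)+\sigma^2\sum_{k=1}^rg(x_k^*)D_k+R_r,\qquad\text{with}\quad\Big\|\max_{r\le NT}|R_r|\Big\|_2\to0 .\tag{16}$$

*Proof.* Take $x_0$, the $U_k$, the $\zeta_{k,j}$ with $j\ne i^*$, a Brownian motion $B$ and spare standard normal variables $\zeta'_k$, all independent. At step $k$, the decision $\widehat A_k$ can be computed before $\zeta_k^*$ is chosen. Set

$$\zeta_k^*=\begin{cases}\sigma^{-1}\left(B(C_{k-1}+\sigma^2)-B(C_{k-1})\right),&\widehat A_k=1,\\ \zeta_k',&\widehat A_k=0.\end{cases}$$

In both cases, $\zeta_k^*$ is a standard normal variable that has not been used before, selected by looking only at variables already used. It is therefore independent of those variables, and the algorithm has the correct law. By construction, $\sum_{k\le r}\sigma\zeta_k^*\widehat A_k=B(C_r)$. The identity in (16) thus holds with $R_r=\sum_{k\le r}\eta_k$, where

$$\eta_k=\sigma\zeta_k^*(A_k-\widehat A_k)-\sigma^2g(x_k^*)D_k .$$

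We claim that the $\eta_k$ are martingale differences. Fix $x_{k-1}$ and the $\zeta_{k,j}$ with $j\ne i^*$, and view $\phi=1\wedge e^{W_k}$ as a function of $z=\zeta_k^*$. It is bounded and locally Lipschitz, and for almost every $z$,

$$\phi'(z)=\sigma\, g(x_{k-1}^*+\sigma z)\,e^{W_k}\mathbf 1\{W_k<0\}.$$

Indeed, $\phi$ attains its maximum wherever $W_k\ge0$, so its derivative vanishes there whenever it exists. As $\phi'$ grows at most linearly, integration by parts against the normal density gives $\mathrm E[\zeta_k^*\phi(\zeta_k^*)]=\mathrm E[\phi'(\zeta_k^*)]$.

Now $\phi$ and $e^{W_k}\mathbf 1\{W_k<0\}$ are the averages of $A_k$ and $D_k$ over $U_k$. Also, $x_{k-1}^*+\sigma\zeta_k^*=x_k^*$ when $D_k=1$. Hence

$$\mathrm E[\zeta_k^*A_k\mid\mathcal F_{k-1}]=\sigma\,\mathrm E[g(x_k^*)D_k\mid\mathcal F_{k-1}].\tag{17}$$

Since $\mathrm E[\zeta_k^*\widehat A_k\mid\mathcal F_{k-1}]=0$ by independence, the claim follows.

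The Cauchy-Schwarz inequality gives $\mathrm E[(\zeta_k^*)^2|A_k-\widehat A_k|]\le\sqrt{3p_d}$. By Doob's maximal inequality,

$$\Big\|\max_{r\le NT}|R_r|\Big\|_2\le2\sqrt{NT}\,\|\eta_1\|_2\le2\ell\sqrt T\left((3p_d)^{1/4}+\sigma\sqrt I\right)\to0 .\qquad\square$$

### 8.2 Averaging over the Fast Components

The last lemma expresses that a proportion $a_\tau$ of the moves is accepted, and that half of these go downhill.

**Lemma 6.** *Let $\upsilon=\ell^2a_\tau$. If $\tau<\infty$, then*

$$\mathrm E\Big[\sup_{t\le T}\left|C_{[Nt]}-\upsilon t\right|\Big]\to0 .\tag{18}$$

*If $0<\tau<\infty$, then also*

$$\mathrm E\left[\sup_{t\le T}\left|\sigma^2\sum_{k=1}^{[Nt]}g(x_k^*)D_k-\frac\upsilon2\int_0^tg(Z^{(d)}(u))\,du\right|\right]\to0 .\tag{19}$$

*Proof.* We treat both statements together, taking $(h,H_k,c)=(1,\widehat A_k,a_\tau)$ for (18) and $(g,D_k,a_\tau/2)$ for (19). Let $h^*=\max_{0\le k\le NT}|h(x_k^*)|$. Bounding the square of a maximum by the sum of the squares gives $\mathrm E[h^*]=O(\sqrt N)$.

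For $t\le T$, the integral $\int_0^th(Z^{(d)}(u))\,du$ differs from $N^{-1}\sum_{k=1}^{[Nt]}h(x_k^*)$ by at most $2h^*/N$. It is therefore enough to show that

$$\Delta_d:=\frac1N\,\mathrm E\left[\max_{r\le NT}\left|\sum_{k=1}^rh(x_k^*)(H_k-c)\right|\right]\to0 .$$

Fix $M$. Cut the sum into blocks of length $M$, which all have the same law, and fewer than $M$ remaining terms. Then replace $h(x_k^*)$ by $h(x_0^*)$ in the first block, using $\mathrm E|x_k^*-x_0^*|\le M\sigma$. This gives

$$\begin{aligned}\Delta_d&\le T\,\mathrm E\left|\frac1M\sum_{k=1}^Mh(x_k^*)(H_k-c)\right|+\frac MN\,\mathrm E[h^*]\\&\le T\,\|h(x_0^*)\|_2\left\|\frac1M\sum_{k=1}^MH_k-c\right\|_2+TLM\sigma+\frac MN\,\mathrm E[h^*].\end{aligned}\tag{20}$$

The last two terms vanish as $d\to\infty$.

Let $H_k^\xi$ be the corresponding indicator for the chain $\xi$ of Section 6.2, namely $\mathbf 1\{\log U_k\le W_k^\xi\}$ or $\mathbf 1\{\log U_k\le W_k^\xi<0\}$. With probability tending to 1, we have $H_k=H_k^\xi$ for all $k\le M$. In the first case, this follows from (14). In the second case, we also need $A_k=\widehat A_k$, which fails with probability $p_d$, and we need $W_k$ and $\widehat W_k$ to have the same sign. By Markov's inequality, the signs differ with probability at most

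$$\sqrt{\delta_d}+\mathrm P\left(|\widehat W_k|\le\sqrt{\delta_d}\right).$$

This tends to 0 by Lemma 4, because the law of $\widehat W_k$ does not depend on $d$ and has no atom when $\tau>0$. It follows from (20) that

$$\limsup_{d\to\infty}\Delta_d\le T\,\|h(x_0^*)\|_2\left\|\frac1M\sum_{k=1}^MH_k^\xi-c\right\|_2,\tag{21}$$

where the right side does not depend on $d$.

The chain $\xi$ is stationary, and its kernel dominates an everywhere positive density. It is thus irreducible, and hence ergodic. Each $H_k^\xi$ is the sum of $\mathrm E[H_k^\xi\mid\mathcal F_{k-1}]$, which is a fixed bounded function of $\xi_{k-1}$, and a bounded martingale difference. Its mean is $c$, as seen in Section 3. By the mean ergodic theorem, the right side of (21) tends to 0 as $M\to\infty$. □

## 9 Discussion

The proof shows where each coefficient of the diffusion comes from. The volatility counts accepted moves, and by (17) the drift counts accepted downhill moves. Reversibility makes the second count half of the first, which is the factor $1/2$ in the Langevin equation. The fast components enter only through these two frequencies.

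The direct part of the proof uses the particular form of the scaling terms only through (12) and the constancy of $s_1,\dots,s_b$. It uses $\tau>0$ only to exclude ties, that is, an atom of $\widehat W_k$ at 0, and to write the closed forms (10) and (11). If $\tau=0$ and $\mathrm P(S=0)=0$, exchanging $x$ and $y$ again shows that accepted downhill moves have probability $a_0/2=\mathrm P(S>0)$. The same argument then gives the limits in Theorem 3 of [2], with speed $2\ell^2\,\mathrm P(S>0)$.

## Appendix

The following fact is needed only for the necessity of Condition (8).

**Proposition 7.** *If $\tau=\infty$, then $p_d=\mathrm E[A_1]\to0$.*

*Proof.* Let $F$ be the unitary Fourier transform of $\sqrt f$, so that $|F|^2$ is a probability density. By Plancherel's theorem,

$$\mathrm E\left[e^{\varepsilon_{1,j}/2}\right]=\mathrm E\left[\int\sqrt{f(x)f(x+s_j\zeta_{1,j})}\,dx\right]=\rho(s_j^2),\qquad\rho(v)=\int e^{-v\omega^2/2}|F(\omega)|^2\,d\omega .$$

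The function $1-\rho$ is concave, strictly increasing and zero at 0. So $1-\rho(v)\ge\beta\,(v\wedge1)$, with $\beta=1-\rho(1)>0$. Since $1\wedge e^w\le e^{w/2}$, independence gives

$$\mathrm E[A_1]\le\prod_{j=1}^d\rho(s_j^2)\le\exp\Big(-\beta\sum_{j=1}^d(s_j^2\wedge1)\Big).$$

As $\tau=\infty$, some group $i$, with common step size $s$, satisfies $c_i(d)s^2\to\infty$. It also satisfies $c_i(d)\to\infty$, so the sum tends to infinity. □
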